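# Discrete-Continuous ADMM with Arbitrary Kernels: A Sharp Penalty Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies discrete-continuous ADMM, the method of Laude et al. for transductive inference in higher-order MRFs. Its known convergence theory requires an invertible kernel matrix, a smooth regularizer, and a penalty that becomes infinite as the kernel matrix approaches singularity. We remove all three requirements for convex models. Let $\rho$ be the penalty and $\delta$ the decrease demanded of a label change. If the total loss is $G$-Lipschitz, the unmodified method converges from every starting point whenever $\rho\delta>5G^2$, for any kernel matrix and any MRF solver. We bound the number of label changes and prove an $O(1/t)$ rate for the best squared residual. For the transductive SVM on $n$ points, the condition improves to $\rho\delta>2n$. This threshold is exact: at or below it, the method can cycle for every $\rho\ge2$.

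## 1. Introduction

Transductive inference in a Markov random field (MRF) determines a labeling together with the classifier that supplies the unary energies. For $n$ vertices and a kernel matrix $K\in\mathbb R^{n\times n}$, Laude et al. [1] formulate this task as

$$
\min_{y\in\mathcal Y,\ \alpha\in\mathbb R^{n\times p}}F(\alpha,y):=f(\alpha)+g_y(K\alpha),\qquad
g_y(\beta):=\sum_{i=1}^n\ell(y_i;\beta_i)+\sum_{C\in\mathcal C}E_C(y). \tag{1}
$$

Here $f$ is a regularizer, $\ell$ is a loss acting on $p$ scores, and $\mathcal Y$ is the finite, nonempty set of labelings with finite clique energies $E_C$.

Their algorithm applies ADMM to the splitting $K\alpha=\beta$. It accepts a new labeling only if this lowers the augmented Lagrangian by at least $\delta$. Their main convergence result [1, Prop. 2] concerns convex models and $\delta>0$. It assumes that $K$ is surjective, that $f$ is $L$-smooth, and that the penalty satisfies a condition which implies

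$$
\rho>\sqrt2\,L/\sigma_{\min}(K^\top K). \tag{2}
$$

A linear kernel with fewer features than vertices is singular, as is every low-rank kernel approximation. The result therefore excludes the settings that make the method scalable. In these settings the augmented Lagrangian can increase. We show that, while the labeling stays fixed, a corrected Lagrangian increases by at most a constant multiple of $1/\rho$, *however many iterations are performed*. The decrease $\delta$ at each label change can pay for this.

### 1.1. Contributions

- We prove global convergence for arbitrary $K$, nonsmooth convex $f$ and convex Lipschitz losses. The penalty bound is independent of $K$, $f$, the MRF and the starting point (Prop. 1).
- We bound the number of label changes and the optimality residual, without any spectral information on $K$ (Lemma 2).
- We extend convergence to all real-valued convex losses, with a penalty that depends on the instance and the starting point (Prop. 2).
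- We determine the exact kernel-independent threshold $\rho\delta>2n$ for the transductive SVM. It is also nearly exact for every individual kernel matrix of low rank (Prop. 3).

### 1.2. Related work

The analysis in [1] builds on [2, 3], where the multiplier is controlled through a smooth last block. The range condition of Wang, Yin and Zeng [4] again amounts to surjectivity of $K$. Tight bounds in the smooth regime are due to Themelis and Patrinos [5]. For $f(\alpha)=\nu\langle\alpha,K\alpha\rangle$, their descent estimate improves (2) to

$$
\rho>2\nu/\omega_{\min}, \tag{3}
$$

where $\omega_{\min}$ is the smallest eigenvalue of $K$. This gives nothing for singular kernels.

Several recent works dispense with a smooth block. Yuan [6] uses smoothing and an increasing penalty, but retains surjectivity. Atenas and Solodov [7] treat Clarke regular functions, assuming bounded iterates and vanishing step sizes. Lin, Yang, Chen and Ma [8] obtain convergence with a fixed penalty for weakly convex Lipschitz terms under a subtransversality condition. Their approach is the closest to ours, since they also control accumulated ascent by weighted summation by parts. The last two theories do not cover the term $\min_y g_y$ in (1). For the hinge loss without clique energies, it equals $\sum_i\max\{0,1-|\beta_i|\}$, which is neither Clarke regular nor weakly convex. For minima of convex functions and unions of convex sets, the Douglas–Rachford results of [9, 10] are local. Cycling examples for feasibility problems appear in [2, 10].

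Our proof uses several established ideas. The merit function that we correct is the Douglas–Rachford envelope [11, 5]. Monotonicity of the convex ADMM residual is known from [12, 13]. Our summation weights come from the classical analysis of the proximal point method [14]. Comparison with earlier iterates is standard in last-iterate analysis [15, 16], and is used for Douglas–Rachford splitting with a smooth term in [17]. Counting switches through a fixed margin is the hysteresis argument of adaptive control [18].

## 2. Discrete-Continuous ADMM

We recall the algorithm of [1]. Inner products and norms are those of Frobenius. Define the augmented Lagrangian and its envelope by

$$
\mathfrak L_\rho(\alpha,\beta,\lambda,y)=f(\alpha)+g_y(\beta)+\langle\lambda,K\alpha-\beta\rangle+\tfrac\rho2\|K\alpha-\beta\|^2,
$$

$$
\mathcal E(\alpha,\lambda,y)=\min_\beta\mathfrak L_\rho(\alpha,\beta,\lambda,y).
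$$

Let $B_y^{t+1}$ be the minimizer of $\mathfrak L_\rho(\alpha^t,\cdot,\lambda^t,y)$. In [1], these minimizers are stored in a lookup table, and minimizing $\mathcal E(\alpha^t,\lambda^t,\cdot)$ is an ordinary MRF problem.

**Algorithm 1.** Given $\alpha^0,\lambda^0$, $y^0\in\mathcal Y$, $\rho>0$ and $\delta\ge0$, repeat for $t=0,1,\dots$:

1. Obtain a proposal $y$ from any MRF solver. Set $y^{t+1}=y$ if
$$
\mathcal E(\alpha^t,\lambda^t,y)\le\mathcal E(\alpha^t,\lambda^t,y^t)-\delta, \tag{4}
$$
and $y^{t+1}=y^t$ otherwise.
2. Set $\beta^{t+1}=B^{t+1}_{y^{t+1}}$.
3. Choose $\alpha^{t+1}\in\arg\min_\alpha\mathfrak L_\rho(\alpha,\beta^{t+1},\lambda^t,y^{t+1})$.
4. Set $\lambda^{t+1}=\lambda^t+\rho(K\alpha^{t+1}-\beta^{t+1})$.

The version in [1] increases $\rho$ during finitely many initial iterations. We start counting once it has reached its final value.

## 3. Convergence analysis

We use the following assumptions. The matrix $K$ is arbitrary.

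- **(A1)** The function $f$ is proper, lower semicontinuous and convex. Each $\ell(y_i;\cdot)$ is real-valued and convex. All of these functions are bounded below.
- **(A2)** The functions $f+\frac\rho2\|K\cdot-s\|^2$ and $F(\cdot,y)$ attain their infima for all $\rho>0$, $s$ and $y\in\mathcal Y$.
- **(A3)** Each $\ell(y_i;\cdot)$ is Lipschitz continuous.

Let $\mathcal B_y=\bigcup_\beta\partial g_y(\beta)$, and define

$$
G^2=\sup_{y,\ b\in\mathcal B_y}\|b\|^2,\qquad
H^2=\sup_{\substack{y,\ T\ge1\\ b_1,\dots,b_T\in\mathcal B_y}}\left\{\frac2T\sum_{k=1}^T\|b_k\|^2-\Big\|\frac1T\sum_{k=1}^Tb_k\Big\|^2\right\}.
$$

Then $G^2\le H^2\le2G^2$. We call $f$ *quadratic* if $f(\alpha)=\frac12\langle\alpha,Q\alpha\rangle$ with $Q$ self-adjoint and positive semidefinite. The results below hold with

$$
\Gamma=5G^2\quad\text{for every }f,\qquad\qquad \Gamma=G^2+H^2\le3G^2\quad\text{for quadratic }f. \tag{5}
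$$

Write $g_{\rm low}=\min_y\inf g_y$ and $F_{\rm low}=\inf f+g_{\rm low}$. All proofs are in Appendix A.

The first lemma replaces the monotonicity of the Lagrangian. Its bound does not depend on $T$.

**Lemma 1.** *Assume (A1)–(A3) and let $\rho>0$. There is a function $\psi$ with $0\le\psi(\lambda)\le\|\lambda\|^2/\rho$ such that $W(\alpha,\lambda,y):=\mathcal E(\alpha,\lambda,y)+\psi(\lambda)$ has the following properties.*

1. *If $\tau,T\ge1$ and $y^{\tau+1}=\dots=y^{\tau+T}=y$, then*
$$
W(\alpha^{\tau+T},\lambda^{\tau+T},y)\le W(\alpha^\tau,\lambda^\tau,y)+\Gamma/\rho.
$$
2. *$W(\alpha^t,\lambda^t,y)\ge F_{\rm low}$ for all $t\ge1$ and $y\in\mathcal Y$.*

*For $\Gamma=5G^2$, one can take $\psi(\lambda)=\frac2{3\rho}\|\lambda\|^2$.*

This yields quantitative bounds in terms of the initial gap

$$
\Delta:=\rho\big(F(\alpha^1,y^1)-F_{\rm low}\big)+\|\lambda^1\|^2.
$$

For $t\ge1$, set $e^t=\rho(K\alpha^t-B_{y^t}^{t+1})$. We have $-K^\top\lambda^t\in\partial f(\alpha^t)$ and $\lambda^t+e^t\in\partial g_{y^t}(B^{t+1}_{y^t})$. Thus $e^t$ measures both infeasibility and nonstationarity.

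**Lemma 2.** *Assume (A1)–(A3) and $\rho\delta>\Gamma$. The number $N$ of indices $t\ge1$ with $y^{t+1}\ne y^t$ satisfies*

$$
N\le\frac{\Delta+\Gamma}{\rho\delta-\Gamma}.
$$

*Moreover, for every $t\ge2$,*

$$
\min_{2\le j\le t}\|e^j\|^2\le\frac{4\Delta+32(N+1)G^2}{t-1}.
$$

We use the same notion of criticality as [1].

**Definition 1.** A tuple $(\alpha^*,\beta^*,\lambda^*,y^*)$ with $y^*\in\mathcal Y$ is a *discrete-continuous critical point* if

$$
\lambda^*\in\partial g_{y^*}(\beta^*),\qquad -K^\top\lambda^*\in\partial f(\alpha^*),\qquad K\alpha^*=\beta^*.
$$

Our main result follows.

**Proposition 1.** *Assume (A1)–(A3) and $\rho\delta>\Gamma$. For every run of Algorithm 1, there is a discrete-continuous critical point $(\alpha^*,\beta^*,\lambda^*,y^*)$ such that $y^t=y^*$ for all large $t$ and*

$$
\big(K\alpha^t,\ f(\alpha^t),\ \beta^t,\ \lambda^t\big)\longrightarrow\big(K\alpha^*,\ f(\alpha^*),\ \beta^*,\ \lambda^*\big).
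$$

*Furthermore:*

1. *$\alpha^*$ and every accumulation point of $(\alpha^t)$ minimize $F(\cdot,y^*)$ globally.*
2. *The sequence $(\alpha^t)$ itself converges if $K$ is invertible, or if $f$ is quadratic and Step 3 selects the solution of least norm.*
3. *If the MRF solver is exact, then $F(\alpha^*,y^*)\le F(\alpha^*,y)+\delta$ for all $y\in\mathcal Y$.*

Lipschitz continuity is needed only to make the penalty bound uniform.

**Proposition 2.** *Assume (A1) and (A2), and let $\{K\alpha:f(\alpha)\le c\}$ be bounded for every $c\in\mathbb R$. For every $\delta>0$ and every starting point with $f(\alpha^0)<\infty$, there is $\rho_0$ such that the conclusions of Proposition 1 hold for each fixed $\rho\ge\rho_0$.*

**Discussion of the assumptions.** In [1], the losses are real-valued and $f(\alpha)=h(\|K^{1/2}\alpha\|)$ with $h$ strictly increasing. Such an $f$ depends only on the projection of $\alpha$ onto the range of $K$. If it is convex, it is coercive on that range, because $0$ is its only minimizer there. Hence (A2) and the boundedness condition hold automatically. Proposition 2 therefore covers all convex models of [1] with lower-bounded losses, without surjectivity or smoothness. The hinge, Crammer–Singer and softmax losses used there also satisfy (A3).

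For singular $K$, a selection rule is needed for $(\alpha^t)$ to converge, since Step 3 may leave its component in $\ker K$ undetermined. This component does not affect the classifier.

We do not treat nonconvex $f$ or $\ell$, for which [1, Prop. 1] gives a subsequential result when $K$ is surjective. That result also allows $\delta=0$. Proposition 3 shows that the case $\delta=0$ cannot be extended to singular kernels.

## 4. Examples

### 4.1. Constants for standard losses

Let $f$ be quadratic. For the hinge loss $\ell(y_i;\beta_i)=\max\{0,1-y_i\beta_i\}$, with $p=1$ and $y_i=\pm1$, every $b\in\mathcal B_y$ satisfies $-y_ib_i\in[0,1]$. If $m$ is the mean of $T$ such numbers, coordinate $i$ contributes at most $2m-m^2\le1$ to $H^2$. Thus $G^2=H^2=n$ and

$$
\Gamma=2n.
$$

The same argument gives $\Gamma\le2n$ for the binary logistic loss.

For the softmax and Crammer–Singer losses, row $i$ of a subgradient is a probability vector $\pi$ minus the unit vector of the label $y_i$. Its squared norm is at most $2(1-\pi_{y_i})$. If $m$ is the mean of $1-\pi_{y_i}$, the row contributes at most $4m-m^2\le3$ to $H^2$. Since $G^2\le2n$, we obtain $\Gamma\le5n$ for any number of classes.

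### 4.2. The exact threshold for the transductive SVM

**Proposition 3.** *Consider the hinge loss and $f(\alpha)=\nu\langle\alpha,K\alpha\rangle$, with $\nu>0$ and $K$ symmetric positive semidefinite. Let the MRF energy be finite on $\{\pm1\}^n$ and invariant under $y\mapsto-y$, as in a Potts model. Put*

$$
A=(2\nu I-\rho K)(\nu I+\rho K)^{-1}.
$$

*If $y\in\{\pm1\}^n$ satisfies*

$$
\rho\ge1+\tfrac12\|Ay\|_\infty,\qquad\rho\delta\le\langle y,Ay\rangle, \tag{6}
$$

*then Algorithm 1 has a run in which $y^t=(-1)^ty$ and $\|K\alpha^t-\beta^t\|$ is a positive constant. In particular:*

1. *If $Ky=0$, then (6) holds whenever $\rho\ge2$ and $\rho\delta\le2n$. Without clique energies, this run solves every MRF subproblem exactly.*
2. *For every $K$ of rank $d$, there is a $y$ for which (6) holds whenever $\rho\ge1+\sqrt n$ and $\rho\delta\le2n-3d$.*

Consequently, for $\rho\ge2$, **all runs on all transductive SVM instances with $n$ points converge, in the sense of Proposition 1, if and only if $\rho\delta>2n$.** Item 1 applies to every centered kernel matrix, with $y=(1,\dots,1)$. Item 2 shows that, for $\rho\ge1+\sqrt n$, no kernel of rank $d\ll n$ admits a substantially smaller threshold.

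Invertible kernels can cycle too. If $Ky=\omega_{\min}y$ with $\omega_{\min}>0$, then (6) holds for

$$
2\le\rho\le\tfrac13\min\{2\nu/\omega_{\min},\ 2n/\delta\},
$$

because $Ay=my$ with $\frac45\le m\le2$. So (3) and our bound together determine the worst-case threshold for a given $\omega_{\min}$ within a factor of three, provided both are at least $6$.

## 5. Conclusion

For convex models, discrete-continuous ADMM converges without an invertible kernel matrix or a smooth regularizer. The relevant quantity is the product of the penalty and the acceptance margin, whose critical value for the transductive SVM is $2n$. Over all $G$-Lipschitz convex losses, the critical value lies between $2G^2$ and $3G^2$ for quadratic regularizers, and between $2G^2$ and $5G^2$ in general. We have not determined these two constants.

## A. Theoretical Results

Dividing $f$, $g_y$, $\lambda$ and $\delta$ by $\rho$ turns a run into a run with penalty $1$. It divides $G$, $H$ and $e^t$ by $\rho$, and $\Gamma$ and $\Delta$ by $\rho^2$. We therefore take $\rho=1$ up to the end of Sec. A.3. The proofs of Lemmas 1 and 2 use neither the separable form of $g_y$ nor the attainment of $\inf F(\cdot,y)$.

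Completing the square for the lower bound, and choosing $\beta=K\alpha$ for the upper bound, gives

$$
f(\alpha)+g_{\rm low}-\tfrac12\|\lambda\|^2\le\mathcal E(\alpha,\lambda,y)\le F(\alpha,y). \tag{7}
$$

A point $\alpha$ minimizes $f+\frac12\|K\cdot-s\|^2$ exactly when $K^\top(s-K\alpha)\in\partial f(\alpha)$. For two such pairs $(s,\alpha)$ and $(s',\alpha')$, monotonicity of $\partial f$ gives

$$
\|K\alpha-K\alpha'\|^2\le\langle s-s',K\alpha-K\alpha'\rangle.
$$

Hence $Js:=K\alpha$ is well defined and firmly nonexpansive. Steps 3 and 4 imply

$$
-K^\top\lambda^t\in\partial f(\alpha^t),\qquad K\alpha^t=J(K\alpha^t-\lambda^t)\qquad(t\ge1). \tag{8}
$$

**Notation for a phase.** Let $\tau,T,y$ be as in Lemma 1. We call $[\tau,\tau+T]$ a *phase*. For $0\le k\le T$, put

$$
x_k=K\alpha^{\tau+k},\qquad a_k=-\lambda^{\tau+k},\qquad f_k=f(\alpha^{\tau+k}),\qquad u_k=B_y^{\tau+k+1},
$$

$$
r_k=x_k-u_k,\qquad R_k=\|r_k\|^2,\qquad b_k=r_k-a_k,\qquad s_k=x_k+a_k,\qquad\sigma_k=x_k-b_k.
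$$

Optimality of $u_k$ gives $b_k\in\partial g_y(u_k)$. By definition, $\sigma_k=s_k-r_k$. For $k<T$ we have $u_k=\beta^{\tau+k+1}$, so Step 4 gives $s_{k+1}=u_k+a_k=\sigma_k$. Therefore

$$
s_{k+1}=s_k-r_k,\qquad\sigma_{k+1}=\sigma_k-r_{k+1}\qquad(0\le k<T). \tag{9}
$$

Write $\mathcal E_k=\mathcal E(\alpha^{\tau+k},\lambda^{\tau+k},y)$. By (8),

$$
D_{j,k}:=f_j-f_k-\langle a_k,x_j-x_k\rangle\ge0.
$$

Bars denote averages over $k=1,\dots,T$. Set $q_k=b_k-\bar b$ for $0\le k\le T$, and $V=\frac1T\sum_{k=1}^T\|q_k\|^2$. The definitions of $G$ and $H$ give

$$
\|\bar b\|^2+V\le G^2,\qquad\|\bar b\|^2+2V\le H^2. \tag{10}
$$

**Lemma 3.** *In every phase, $R_0\ge\dots\ge R_T$. For every $\kappa>0$,*

$$
\begin{aligned}
\mathcal E_T-\mathcal E_0\le{}&\tfrac12\|a_0+\bar b\|^2+\kappa V-\tfrac{T-1}2\|\bar r\|^2-\tfrac12\|q_0+\bar r\|^2\\
&-\frac1T\sum_{k=1}^TD_{0,k}-\frac{T-1}TD_{T-1,T}\\
&-\frac1T\sum_{k=1}^T\Big(k-\frac12-\frac{8k-5}{4\kappa}\Big)R_k-\Big(\frac12+\frac1{2\kappa}\Big)R_T.
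\end{aligned}\tag{11}
$$

*Proof.* Put $P_k=\mathcal E_k+\frac12R_k=f_k+g_y(u_k)+\langle b_k,r_k\rangle$. For any $j,k$, we have

$$
f_k-f_j=\langle a_k,x_k-x_j\rangle-D_{j,k},\qquad
g_y(u_k)-g_y(u_j)\le\langle b_k,x_k-x_j-r_k+r_j\rangle.
$$

It follows that

$$
\begin{aligned}
P_k-P_j&\le\langle r_k,x_k-x_j\rangle+\langle r_j,b_k-b_j\rangle-D_{j,k}\\
&=\langle r_k,\sigma_k-\sigma_j\rangle+\langle r_k+r_j,q_k-q_j\rangle-D_{j,k}.
\end{aligned}\tag{12}
$$

Add (12) for the pairs $(k,k+1)$ and $(k+1,k)$. By (9), the result implies $\langle r_k-r_{k+1},r_{k+1}\rangle\ge0$, that is,

$$
\|r_{k+1}-r_k\|^2\le R_k-R_{k+1}. \tag{13}
$$

This proves the first claim.

Next, apply (12) to every term on the right of the identity

$$
T(P_T-P_0)=\sum_{k=1}^T(P_k-P_0)+\sum_{k=1}^T(k-1)(P_k-P_{k-1}).
$$

By (9), the terms containing $\sigma$ sum to

$$
-\sum_{k=1}^T\langle r_k,r_1+\dots+r_k\rangle-\sum_{k=1}^T(k-1)R_k
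=-\frac{T^2}2\|\bar r\|^2-\sum_{k=1}^T\big(k-\tfrac12\big)R_k.
$$

The terms containing $q$ sum to $-T\langle r_0+\bar r,q_0\rangle+\sum_{k=1}^T\langle c_k,q_k\rangle$, where

$$
c_k=(k-1)r_{k-1}-kr_{k+1}\quad(1\le k<T),\qquad c_T=(T-1)r_{T-1}+Tr_T.
$$

The terms containing $D$ sum to at most $-\sum_{k=1}^TD_{0,k}-(T-1)D_{T-1,T}$.

We now bound the $c_k$. Inequality (13) gives $\|r_{k+1}-r_{k-1}\|^2\le2(R_{k-1}-R_{k+1})$. Hence, for $1\le k<T$,

$$
\begin{aligned}
\|c_k\|^2&=k(k-1)\|r_{k+1}-r_{k-1}\|^2-(k-1)R_{k-1}+kR_{k+1}\\
&\le(k-1)(2k-1)R_{k-1}-k(2k-3)R_{k+1}.
\end{aligned}
$$

Convexity of the squared norm gives $\|c_T\|^2\le(2T-1)\big((T-1)R_{T-1}+TR_T\big)$. In the sum of these bounds, the coefficient of $R_0$ is zero. For $1\le k<T$, the coefficient of $R_k$ is $k(2k+1)-(k-1)(2k-5)=8k-5$. That of $R_T$ is $T(2T-1)-(T-1)(2T-5)=6T-5$. Young's inequality therefore yields

$$
\sum_{k=1}^T\langle c_k,q_k\rangle\le\kappa TV+\frac1{4\kappa}\Big(\sum_{k=1}^T(8k-5)R_k-2TR_T\Big).
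$$

Finally, $\mathcal E_T-\mathcal E_0=P_T-P_0-\frac12R_T+\frac12R_0$. Since $r_0-q_0=a_0+\bar b$,

$$
\tfrac12R_0-\langle r_0+\bar r,q_0\rangle=\tfrac12\|a_0+\bar b\|^2+\tfrac12\|\bar r\|^2-\tfrac12\|q_0+\bar r\|^2.
$$

Dividing the bound on $T(P_T-P_0)$ by $T$ and inserting these two identities proves (11). ∎

### A.1. Proof of Lemma 1

**General regularizers.** Take $\kappa=2$. The last line of (11) becomes

$$
-\frac1{8T}\sum_{k=1}^TR_k-\frac34R_T\le-\frac78R_T. \tag{14}
$$

Young's inequality gives

$$
\tfrac12\|a_0+\bar b\|^2\le\tfrac23\|a_0\|^2+2\|\bar b\|^2,\qquad
\tfrac23\|a_T\|^2=\tfrac23\|r_T-b_T\|^2\le\tfrac67R_T+3G^2.
$$

Using (10) and $\frac67<\frac78$, we obtain

$$
\mathcal E_T+\tfrac23\|a_T\|^2\le\mathcal E_0+\tfrac23\|a_0\|^2+5G^2.
$$

This is item 1. Item 2 follows from (7).

**Quadratic regularizers.** Here $J=K(Q+K^\top K)^\dagger K^\top$ is linear and self-adjoint. Being firmly nonexpansive, it has an orthonormal eigenbasis $(v_i)$ with eigenvalues $\theta_i\in[0,1]$. Define

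$$
\psi(\lambda)=\sum_i\frac{1-\theta_i}{1+\theta_i}\langle v_i,\lambda\rangle^2.
$$

In the scalar formulas below, we fix one eigenvector and use the same letters for the coordinates along it. Let $\theta$ be its eigenvalue, and put $\eta=1-\theta$ and $\mu=\eta/(1+\theta)$. By (8) and (9),

$$
x_k=\theta s_k,\qquad a_k=\eta s_k,\qquad a_{k+1}=a_k-\eta r_k=\theta r_k-b_k. \tag{15}
$$

Since $Q\alpha^{\tau+k}=K^\top a_k$, we have $f_k=\frac12\langle a_k,x_k\rangle$ and $D_{j,k}=\frac12\langle a_j-a_k,x_j-x_k\rangle$. The chosen coordinate thus contributes $\frac12\theta\eta s_k^2$ to $f_k$ and $\frac12\theta\eta(s_j-s_k)^2$ to $D_{j,k}$.

Its contribution to $f_k-\frac12\|a_k\|^2+\psi(a_k)$ is

$$
\Big(\frac{\theta\eta}2-\frac{\eta^2}2+\mu\eta^2\Big)s_k^2=\frac{\eta\,(4\eta^2-5\eta+2)}{2(2-\eta)}\,s_k^2\ge0.
$$

This computation uses only (8), so it applies at every $t\ge1$. With (7) and $\inf f=0$, it proves item 2. For item 1 we distinguish two cases.

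*Case $T\ge2$.* Since $\theta\eta\le\frac14$, we have $D_{T-1,T}\le\frac18R_{T-1}$. The left side of (14) contains $-R_{T-1}/(8T)$, so it is at most $-D_{T-1,T}/T$. Thus (11) with $\kappa=2$ gives

$$
\mathcal E_T-\mathcal E_0+D_{T-1,T}\le\tfrac12\|a_0+\bar b\|^2-\tfrac12\|\bar r\|^2-\frac1T\sum_{k=1}^TD_{0,k}+2V. \tag{16}
$$

In one coordinate, put $w=\bar s-s_0$. Then $a_0+\bar b=\bar r-\eta w$. By Jensen's inequality, the coordinate contributes at least $\frac12\theta\eta w^2$ to $\frac1T\sum_kD_{0,k}$. Moreover,

$$
\bar r^2+\theta\eta w^2-\theta(\bar r-\eta w)^2=\eta(\bar r+\theta w)^2\ge0.
$$

Its contribution to the first three terms on the right of (16) is therefore at most $\frac\eta2(a_0+\bar b)^2$. Next,

$$
\tfrac\eta2(a_0+\bar b)^2\le\mu a_0^2+\bar b^2,\qquad
\mu a_T^2=\mu(\theta r_{T-1}-b_{T-1})^2\le b_{T-1}^2+\tfrac12\theta\eta r_{T-1}^2.
$$

Both inequalities are trivial for $\eta=0$. Otherwise they follow from Cauchy–Schwarz, using $1/\mu+1=2/\eta$ and $1+2\theta/\eta=1/\mu$, respectively.

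Summed over the basis, the second inequality reads $\psi(a_T)\le\|b_{T-1}\|^2+D_{T-1,T}$. Together with the first, (16) and (10), this yields

$$
\mathcal E_T+\psi(a_T)-\mathcal E_0-\psi(a_0)\le\|\bar b\|^2+2V+\|b_{T-1}\|^2\le H^2+G^2.
$$

*Case $T=1$.* Now $V=0$, and we let $\kappa\to\infty$ in (11). By (15), in each coordinate $a_0+b_1=r_1+\eta r_0$ and $q_0+r_1=\theta r_0$. The coordinate contributes

$$
\tfrac12(r_1+\eta r_0)^2-\tfrac12\theta^2r_0^2-\tfrac12\theta\eta r_0^2-r_1^2\le\eta r_0r_1+\tfrac12(\eta^2-\theta)r_0^2
$$

to the right side of (11). Substitute $r_1=\theta r_0-b_0+b_1$, and add

$$
\mu(a_1^2-a_0^2)=-\eta^2r_0^2+2\mu\eta r_0b_0.
$$

By Young's inequality, the result satisfies

$$
\eta r_0b_1+(2\mu-1)\eta r_0b_0+\big(\eta\theta-\tfrac12\eta^2-\tfrac12\theta\big)r_0^2\le b_0^2+b_1^2+\chi r_0^2,
$$

where

$$
\chi=-\mu(1-\mu)\eta^2+\theta\big(\eta-\tfrac12\big)=-\frac{\theta\,\big(2\eta^3+(3\eta-2)^2\big)}{2(2-\eta)^2}\le0.
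$$

Summing over the basis bounds the increase of $W$ by $2G^2\le G^2+H^2$. ∎

### A.2. Proof of Lemma 2

Put $W_t=W(\alpha^t,\lambda^t,y^t)$. Fix $t\ge2$, and let $N_t$ count the indices $j\in[1,t-1]$ with $y^{j+1}\ne y^j$. Cutting $[1,t]$ at these indices produces at most $N_t+1$ phases.

Along each phase, $W$ increases by at most $\Gamma$. At each label change it decreases by at least $\delta$, by (4) and because $\psi$ does not depend on $y$. Hence

$$
W_t\le W_1+\Gamma-N_t(\delta-\Gamma). \tag{17}
$$

Lemma 1 and (7) give $W_t\ge F_{\rm low}$ and $W_1\le F_{\rm low}+\Delta$. The bound on $N$ follows.

For the rate, take $\kappa=4$. Since $R_k$ is nonincreasing, the last line of (11) is

$$
-\frac1T\sum_{k=1}^T\Big(\frac k2-\frac3{16}\Big)R_k-\frac58R_T\le-\Big(\frac T4+\frac{11}{16}\Big)R_T.
$$

Young's inequality gives

$$
\tfrac12\|a_0+\bar b\|^2\le\tfrac47\|a_0\|^2+4\|\bar b\|^2,\qquad\tfrac47\|a_T\|^2\le\tfrac23R_T+4G^2.
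$$

By (10) and $\frac23<\frac{11}{16}$, every phase therefore satisfies

$$
\mathcal E_T+\tfrac47\|a_T\|^2+\tfrac T4\|e^{\tau+T}\|^2\le\mathcal E_0+\tfrac47\|a_0\|^2+8G^2.
$$

Sum this over the phases of $[1,t]$. Their lengths add up to $t-1$, and label changes do not increase $\mathcal E$. Using (7) at both ends, we get

$$
\frac{t-1}4\min_{2\le j\le t}\|e^j\|^2\le\Delta+8(N+1)G^2.\qquad∎
$$

### A.3. Proof of Proposition 1

By Lemma 2, $y^t$ eventually equals some $y^*$. The rest is the classical convex argument [19], and does not use (A3).

Write $g=g_{y^*}$ and $s^t=K\alpha^t-\lambda^t$. For large $t$, Step 2, Step 4 and (8) give

$$
\beta^{t+1}=\operatorname{prox}_g(2Js^t-s^t),\qquad s^{t+1}=\mathcal Ts^t,\qquad
\mathcal T=\tfrac12\big(I+(2\operatorname{prox}_g-I)\circ(2J-I)\big).
$$

Both reflections are nonexpansive, so $\mathcal T$ is firmly nonexpansive.

Let $\alpha^\circ$ minimize $F(\cdot,y^*)$. Since $g$ is real-valued, the subdifferential sum and chain rules [20, Thms. 23.8, 23.9] provide $b^\circ\in\partial g(K\alpha^\circ)$ with $-K^\top b^\circ\in\partial f(\alpha^\circ)$. Then $K\alpha^\circ-b^\circ$ is a fixed point of $\mathcal T$. In finite dimension, the iterates of a firmly nonexpansive map with a fixed point converge to a fixed point [21, Sec. 5.2]. Hence $s^t\to s^*=\mathcal Ts^*$.

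Let $\alpha^*$ minimize $f+\frac12\|K\cdot-s^*\|^2$. Put $\beta^*=K\alpha^*=Js^*$ and $\lambda^*=Js^*-s^*$. Then $-K^\top\lambda^*\in\partial f(\alpha^*)$. The fixed point equation reads $\beta^*=\operatorname{prox}_g(\beta^*+\lambda^*)$, that is, $\lambda^*\in\partial g(\beta^*)$. So the tuple is critical, and $\alpha^*$ minimizes $F(\cdot,y^*)$ by convexity.

Continuity of $J$ and $\operatorname{prox}_g$ gives convergence of $K\alpha^t$, $\lambda^t$ and $\beta^t$. The subgradient inequalities

$$
-\langle\lambda^*,K\alpha^t-K\alpha^*\rangle\le f(\alpha^t)-f(\alpha^*)\le-\langle\lambda^t,K\alpha^t-K\alpha^*\rangle
$$

give $f(\alpha^t)\to f(\alpha^*)$. Item 1 now follows from lower semicontinuity.

In the two cases of item 2, we have $\alpha^t=K^{-1}Js^t$ and $\alpha^t=(Q+K^\top K)^\dagger K^\top s^t$, respectively. Both sequences converge.

For item 3, note that $\delta>0$. With an exact solver, no labeling can satisfy (4) after the last change. By (7), for large $t$ and all $y$,

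$$
\mathfrak L_1(\alpha^t,\beta^{t+1},\lambda^t,y^*)-\delta\le\mathcal E(\alpha^t,\lambda^t,y)\le F(\alpha^t,y).
$$

Letting $t\to\infty$ proves the claim. ∎

### A.4. Proof of Proposition 2

We return to general $\rho$ and write $z^t=K\alpha^t+\lambda^t/\rho$. For $M\ge1$, define

$$
\tilde g_y(\beta)=\inf_u\{g_y(u)+M\|\beta-u\|\}.
$$

This function is convex and $M$-Lipschitz, and $g_{\rm low}\le\tilde g_y\le g_y$. Suppose that

$$
\rho\ge M^2,\qquad\rho\delta>5M^2. \tag{18}
$$

*A uniform bound.* Consider any finite or infinite run for the functions $\tilde g_y$ from the given starting point. We have $\|z^0-\beta^1\|\le M/\rho$. Comparing $\alpha^1$ with $\alpha^0$ in Step 3 gives

$$
f(\alpha^1)+\frac{\|\lambda^1\|^2}{2\rho}\le f(\alpha^0)+\frac{M^2}{2\rho}\le f(\alpha^0)+\frac12.
$$

Thus $f(\alpha^1)$, $K\alpha^1$ and $\|\lambda^1\|^2/\rho$ are bounded independently of $M$, $\rho$ and the run. Take $\psi=\frac2{3\rho}\|\cdot\|^2$. Since $\tilde g_y\le g_y$, inequality (7) gives $W_1\le c$ for a constant $c$ with the same independence. By (7), (17) and (18), for $t\ge1$,

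$$
f(\alpha^t)+g_{\rm low}+\frac{\|\lambda^t\|^2}{6\rho}\le W_t\le c+5.
$$

As $\rho\ge1$, there is a radius $Z$, independent of $M$, $\rho$ and the run, such that $\|z^t\|\le Z$ for all $t\ge0$.

*Choice of $M$.* Choose $M\ge1$ that bounds the subgradients of all $g_y$ on the closed ball of radius $Z$. Let $\|z\|\le Z$, let $u$ minimize $g_y+\frac\rho2\|\cdot-z\|^2$, and put $b=\rho(z-u)\in\partial g_y(u)$. For $b'\in\partial g_y(z)$, monotonicity gives $\langle b'-b,b\rangle\ge0$. Hence $\|b\|\le M$. It follows that

$$
\tilde g_y(\beta)\ge g_y(u)+\langle b,\beta-u\rangle\qquad\text{for all }\beta.
$$

So $\tilde g_y(u)=g_y(u)$ and $b\in\partial\tilde g_y(u)$. Therefore, whenever $\|z^t\|\le Z$, replacing $g_y$ by $\tilde g_y$ changes neither $B_y^{t+1}$ nor $\mathcal E(\alpha^t,\lambda^t,y)$, for any $y$.

*Induction.* Choose $\rho_0$ satisfying (18), and consider a run of the original problem with $\rho\ge\rho_0$. If $z^0,\dots,z^{t-1}$ lie in the ball, its first $t$ iterations form a run for $\tilde g_y$. Then $z^t$ lies in the ball too. Hence the entire run is a run for $\tilde g_y$, and by Lemma 2 it has finitely many label changes. The argument of Sec. A.3, applied to the original functions, completes the proof. ∎

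### A.5. Proof of Proposition 3

Define

$$
y^t=(-1)^ty,\qquad\alpha^t=\tfrac12(\nu I+\rho K)^{-1}y^t,\qquad\lambda^t=-2\nu\alpha^t.
$$

Then $z^t:=K\alpha^t+\lambda^t/\rho=-Ay^t/(2\rho)$.

For any labeling $v$, the total hinge loss is at least $n-\langle v,\beta\rangle$, with equality on $[-1,1]^n$. By (6), the point $z^t+v/\rho$ lies in this cube. It minimizes $n-\langle v,\cdot\rangle+\frac\rho2\|\cdot-z^t\|^2$, so

$$
B_v^{t+1}=z^t+v/\rho,\qquad
\mathcal E(\alpha^t,\lambda^t,v)=\text{const}-\langle v,z^t\rangle+\sum_CE_C(v), \tag{19}
$$

where the constant does not depend on $v$.

The proposal $-y^t$ lowers $\mathcal E$ by $-2\langle y^t,z^t\rangle=\langle y,Ay\rangle/\rho\ge\delta$. It is accepted, and $\beta^{t+1}=z^t-y^t/\rho$. Using $\alpha^{t+1}=-\alpha^t$, we find

$$
\lambda^t+\rho(K\alpha^{t+1}-\beta^{t+1})=y^t-2\rho K\alpha^t=2\nu\alpha^t=\lambda^{t+1}.
$$

This verifies Step 4. The optimality condition of Step 3 then reads $2\nu K\alpha^{t+1}+K\lambda^{t+1}=0$, which holds by definition. So the sequence is a run. Its residual $K\alpha^{t+1}-\beta^{t+1}=4\nu\alpha^t/\rho$ has constant positive norm.

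If $Ky=0$, then $Ay=2y$, and (6) becomes $\rho\ge2$ and $\rho\delta\le2n$. Also $z^t=-y^t/\rho$. Without clique energies, (19) shows that $-y^t$ is the unique optimal proposal. This proves item 1.

For item 2, let $\Pi$ be the orthogonal projection onto the range of $K$. The average of $\|\Pi y\|^2$ over $\{\pm1\}^n$ equals $\operatorname{tr}\Pi=d$, so some $y$ has $\|\Pi y\|^2\le d$. The symmetric matrix $A$ equals $2I$ on $\ker K$, and all its eigenvalues lie in $(-1,2]$. Therefore $\frac12\|Ay\|_\infty\le\sqrt n$ and

$$
\langle y,Ay\rangle\ge2\big(n-\|\Pi y\|^2\big)-\|\Pi y\|^2\ge2n-3d.\qquad∎
$$
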